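\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rule}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\bet}{\mathit{bet}}
\newcommand{\done}{\mathit{done}}

\begin{document}

\title{On the Completeness of Lexicographic Proof Rules for Probabilistic Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lexicographic ranking supermartingales (LexRSMs) are a standard certificate of almost-sure (a.s.) termination of probabilistic programs. They are incomplete: even the symmetric random walk has none. We show that what they lack is a finite amount of memory. First, a program with arbitrary sampling distributions and finite nondeterministic branching terminates a.s.\ from a given initial distribution if and only if, after adding one three-valued ghost variable, it has a measurable LexRSM with two components. Both constants are optimal. Second, we consider all size-change rules, which compare finitely many non-negative quantities across one step in expectation. If such a rule has no mixed loop (a syntactic condition), then it is sound if and only if it translates into a LexRSM with finite memory, and deciding this is EXPTIME-complete. Without this condition there are sound rules with no such translation, and the sound rules are not recursively enumerable.
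\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic programs (PPs) combine imperative control flow with random sampling and nondeterministic choice. Their basic liveness property is \emph{almost-sure (a.s.) termination}: the program stops with probability~1, however the nondeterminism is resolved.

Termination of non-probabilistic programs is proved with ranking functions, often combined lexicographically. The probabilistic counterparts are ranking supermartingales~\cite{CS13} and \emph{lexicographic ranking supermartingales} (LexRSMs)~\cite{ACN18}. A LexRSM maps states to $[0,\infty)^d$. It gives each transition $\tau$ enabled in a state $s$ a \emph{level} $k$ such that, with $s'$ the random successor,
\[
\E^\tau[f_k(s')]\le f_k(s)-1\qquad\text{and}\qquad \E^\tau[f_j(s')]\le f_j(s)\ \text{ for } j<k.
\]
These conditions are local and linear in $f$, which suits automation. Strengthening the rule has proved delicate. A natural variant is unsound~\cite{FH15}. Chatterjee, Goharshady, Novotn\'y, Z\'arev\'ucky and \v{Z}ikeli\'c~\cite{CGNZZ21} obtained a sound one, the \emph{generalized} LexRSMs (GLexRSMs), in which some components may be negative.

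\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
 & $m:=\ast$;\\
\textbf{while} $x\ge1$ \textbf{do} & \textbf{while} $x\ge1$ \textbf{do}\\
\quad $x:=x+\mathit{Uni}\{-1,1\}$ & \quad \textbf{let} $k=k(x,m)$ \textbf{in}\\
\textbf{od} & \quad $x:=x+\mathit{Uni}\{-1,1\}$;\\
 & \quad \textbf{if} $x\in J_k$ \textbf{then} $m:=k\bmod 2$ \textbf{else} $m:=\ast$\\
 & \textbf{od}\\[2pt]
\multicolumn{1}{c}{(a)} & \multicolumn{1}{c}{(b)}
\end{tabular}
\caption{The symmetric random walk, without and with a ghost variable $m\in\{0,1,\ast\}$. One iteration counts as one transition. The intervals $J_k$ and the index $k(x,m)$ are defined in Section~\ref{sec:complete}.}
\label{fig:walk}
\end{figure}

Neither LexRSMs nor GLexRSMs can handle the a.s.\ terminating program in Figure~\ref{fig:walk}a, whatever functions are used. Indeed, let $k$ be the least level that occurs at infinitely many $x$. For large $x$, the component $f_k$ is non-negative and concave, and infinitely many of its second differences are at most $-2$. This is impossible. Programs like this one have motivated rules of a different kind, with side conditions on probabilities of progress over every sublevel set of a supermartingale~\cite{MMKK18,MS25}.

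This raises two questions about the lexicographic approach. Which programs are beyond its reach? And which other combinations of one-step expectation inequalities are sound?

\smallskip\noindent{\em Contribution: Completeness for Programs.}
A \emph{ghost variable} is updated along a run but never influences it. We prove that a program with finite nondeterministic branching terminates a.s.\ from a given initial distribution if and only if it has a \emph{two-dimensional} LexRSM after adding a \emph{three-valued} ghost variable (Theorem~\ref{thm:complete}). The sampling distributions are arbitrary, so they may be continuous and have unbounded support. Figure~\ref{fig:walk}b shows the ghost variable for the random walk.

One component is not enough. Two ghost values are not enough in any dimension, even for GLexRSMs (Theorem~\ref{thm:lower}), although they suffice for countable programs with finitely supported distributions (Proposition~\ref{prop:bit}). Completeness here is semantic: the components and the ghost update are measurable functions, and they may depend on the initial distribution.

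\smallskip\noindent{\em Contribution: Completeness among Proof Rules.}
A \emph{size-change rule} is any finite pattern of inequalities $\E^\tau[f_j(s')]\le f_i(s)-c$, with $c\in\{0,1\}$, between non-negative functions. LexRSMs and GLexRSMs fit this format. We characterize the sound rules (Theorem~\ref{thm:criterion}) and then prove the following.
\begin{enumerate}
\item A rule \emph{without mixed loops} is sound if and only if a finite memory can arrange its own functions, together with constants, into a LexRSM (Theorem~\ref{thm:lex}). In particular, linear certificates stay linear. Soundness of such rules is EXPTIME-complete (Theorem~\ref{thm:exp}).
\item With mixed loops, there is a sound rule that has no such translation (Example~\ref{ex:nonlex}), and the sound rules are not recursively enumerable (Theorem~\ref{thm:undec}).
\end{enumerate}

\smallskip\noindent{\em Related work.}
The non-negativity conditions of~\cite{CGNZZ21} were weakened further in~\cite{TZWL24,TQZ26}. Kura and Unno~\cite{KU26} show that their lexicographic certificates are incomplete for null recurrence, and obtain completeness with distribution-valued ones. Majumdar and Sathiyanarayana~\cite{MS25} prove that a supermartingale paired with a variant, and also the rule of~\cite{MMKK18}, are complete for finitely branching programs. Their result is relative to arithmetic, which ours is not, and it excludes continuous sampling. Related complete rules exist for $\omega$-regular properties of countable Markov chains~\cite{AGIR26} and for performance models~\cite{LMSS26}. Kenyon-Roberts and Ong~\cite{KO21} rank every a.s.\ finite stopping time by a process whose decrease depends on its value.

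Theorem~\ref{thm:complete} differs from these results in that its certificate is an ordinary LexRSM with no side conditions. The diagonal sum in its proof follows~\cite{MSZ78,MS25}. Proposition~\ref{prop:bit} uses nested finite sets and one bit, as the strategies of~\cite{KMST19} do.

The size-change principle for non-probabilistic programs is due to Lee, Jones and Ben-Amram~\cite{LJB01}, and ranking functions for it are constructed in~\cite{BL09}. Path-complete supermartingales~\cite{ADGR26} also use graphs of expectation inequalities. There the sequence of modes is fixed in advance, whereas here it may depend on the random outcomes. Our selectors are resolvers in the sense of automata theory; see~\cite{HPT25} for randomized resolvers and~\cite{HK23} for countable families of them. The game in Section~\ref{sec:rules} uses the ideas of appearance records~\cite{GH82} and progress measures~\cite{Jur00}.

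\smallskip\noindent{\em Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:rules} treat proof rules for abstract stochastic processes. Sections~\ref{sec:prog} and~\ref{sec:complete} treat programs and do not depend on Section~\ref{sec:rules}. Section~\ref{sec:algo} studies the problem of deciding soundness.

\section{Mathematical Preliminaries}\label{sec:prelim}

We work in a probability space with a filtration $(\F_t)_{t\ge0}$ and a stopping time $T$. A process is \emph{adapted} if its value at time $t$ is $\F_t$-measurable. We write $[\varphi]$ for $1$ if $\varphi$ holds and for $0$ otherwise.

A \emph{LexRSM for $T$} is an adapted process $\X_t\in[0,\infty)^d$ with adapted levels $\lambda_t\in\{1,\dots,d\}$ such that, a.s.\ on $\{T>t\}$,
\[
\E[\X_{t+1}[j]\mid\F_t]\le \X_t[j]-[j=\lambda_t]\qquad\text{for all } j\le\lambda_t .
\]
Put $\lambda_t=0$ on $\{T\le t\}$. A \emph{GLexRSM}~\cite{CGNZZ21} requires $\X_t[j]\ge0$ only for $j\le\lambda_t$. For these $j$ it also requires $\E[\X_{t+1}[j]\cdot[\lambda_{t+1}<j]\mid\F_t]\ge0$. Subtracting this inequality from the one above shows that the \emph{masked} process $\X_t[j]\cdot[j\le\lambda_t]$ is a LexRSM (cf.~\cite{TZWL24}).

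We use three known facts.
\begin{description}
\item[(F1)] If there is a LexRSM for $T$, then $\Prob[T<\infty]=1$~\cite{ACN18}.
\item[(F2)] In a finite parity game, one player wins from the initial position with a positional strategy. A game of size $N$ with $p$ priorities can be solved in time $N^{O(p)}$~\cite{Zie98}.
\item[(F3)] Consider a finite Markov decision process (MDP) with non-negative rewards in which stopping is always allowed. Either the maximal expected total reward is finite in every state, or some memoryless deterministic policy has a recurrent class in which it earns a positive reward.
\end{description}
Fact (F3) follows from the theory of end components~\cite{dA97}. An action outside all end components is used a bounded number of times in expectation, and inside an end component one can steer towards any given action.

\section{Size-Change Rules and Lexicographic Translations}\label{sec:rules}

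In this section we define proof rules without reference to programs, characterize the sound ones, and compare them with LexRSMs.

\begin{definition}[Size-change rule]
A \emph{rule} $\Rule$ consists of a finite set $Q$ of \emph{components}, a finite set $\Sigma$ of \emph{labels}, a control-flow relation ${\rhd}\subseteq\Sigma\times\Sigma$, and a set of \emph{arcs} $G_a\subseteq Q\times\{0,1\}\times Q$ for each $a\in\Sigma$.

An \emph{instance} of $\Rule$ for $T$ is an adapted process $(A_t,\X_t)\in\Sigma\times[0,\infty)^Q$ such that, almost surely,
\begin{enumerate}
\item $A_t\rhd A_{t+1}$ on $\{T>t+1\}$, and
\item $\E[\X_{t+1}[j]\mid\F_t]\le\X_t[i]-c$ on $\{T>t,\,A_t=a\}$, for each $(i,c,j)\in G_a$.
\end{enumerate}
The rule is \emph{sound} if $\Prob[T<\infty]=1$ whenever it has an instance for $T$.
\end{definition}

The arc $(i,c,j)$ has \emph{source} $i$ and \emph{target} $j$. We write it as $i\succeq j$ if $c=0$. If $c=1$, we write $i\succ j$ and call the arc \emph{strict}. LexRSMs are the instances of the rule with $Q=\Sigma=\{1,\dots,d\}$, unrestricted control flow, and $G_k=\{j\succeq j: j<k\}\cup\{k\succ k\}$.

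A \emph{path} is a sequence $a_0\rhd a_1\rhd\cdots$. A \emph{thread} over it is a finite or infinite sequence of arcs $e_t\in G_{a_t}$, $t=t_0,t_0+1,\dots$, in which the target of each arc is the source of the next. Without probabilities, a rule is sound exactly when every infinite path has a thread with infinitely many strict arcs~\cite{LJB01}. In expectation this is not enough.

\begin{example}
Let $G_a=\{x\succ x,\,x\succ y\}$ and $G_b=\{y\succ x,\,y\succ y\}$, with unrestricted control flow. Every infinite path has an infinite thread, which is at $x$ before each $a$ and at $y$ before each $b$. Now draw the labels by fair coin flips, and let $\X_t=(2,0)$ if $A_t=a$ and $\X_t=(0,2)$ otherwise. This is an instance for $T\equiv\infty$.
\end{example}

The thread in this example depends on the future. A \emph{selector} builds a thread online. It starts at a fixed time $t_0$ in a fixed component. At each time $t\ge t_0$, knowing only $a_0\dots a_t$, it either takes an arc of $G_{a_t}$ leaving its current component or stops for good. Let $D_\sigma$ be the number of strict arcs taken by a selector $\sigma$, as a function of the path.

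\begin{theorem}[Soundness criterion]\label{thm:criterion}
A rule is sound if and only if for every probability measure $\mu$ on its infinite paths there is a time $t_0$ with $\sup_\sigma\E_\mu[D_\sigma]=\infty$, where $\sigma$ ranges over the selectors starting at $t_0$.
\end{theorem}

\begin{proof}
Suppose that some instance has $\Prob[T=\infty]>0$. Choose constants $K_t$ so large that the events $H_t=\{\max_i\X_t[i]\le K_t\}$ satisfy $\sum_t(1-\Prob[H_t])<\Prob[T=\infty]$. Then $B=\{T=\infty\}\cap\bigcap_tH_t$ has positive probability. Let $\mu$ be the law of $(A_t)_t$ given $B$.

Run a selector $\sigma$ starting at $t_0$ on $(A_t)_t$. If $T>t$ and $\sigma$ takes the arc $(i,c,j)$ at time $t$, put $Y_t=\X_t[i]$ and $c_t=c$. Otherwise put $Y_t=c_t=0$. For $t\ge t_0$ we have $Y_{t+1}\le\X_{t+1}[j]$ in the first case and $Y_{t+1}=0$ in the second. Hence $\E[Y_{t+1}\mid\F_t]\le Y_t-c_t$. Integrating over $H_{t_0}$ and summing over $t$ gives $\E[\mathbf 1_{H_{t_0}}\sum_tc_t]\le K_{t_0}$. Thus $\E_\mu[D_\sigma]\le K_{t_0}/\Prob[B]$, and $\mu$ violates the criterion.

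Conversely, let $\mu$ violate the criterion. For a prefix $w=a_0\dots a_t$ of positive measure, let $v(w,i)$ be the supremum of $\E_\mu[D_\sigma\mid w]$ over the selectors starting at time $t$ in $i$. This number is finite. If $(i,c,j)\in G_{a_t}$, a selector can take this arc and continue near-optimally after each next label. So
\[
v(w,i)\ge c+\textstyle\sum_a\mu(a\mid w)\,v(wa,j).
\]
Hence $\X_t[i]=v(A_0\dots A_t,i)$ defines an instance for $T\equiv\infty$ under $\mu$.\qed
\end{proof}

\begin{corollary}\label{cor:random}
Consider countably many selectors, which may use independent coin flips. If on every infinite path one of them takes infinitely many strict arcs in expectation, then the rule is sound.
\end{corollary}

\begin{proof}
Given $\mu$, one of the selectors has infinite expectation on a set of paths of positive measure. By Tonelli's theorem, the average of $\E_\mu[D_\sigma]$ over its coin flips is infinite, and hence so is the supremum.\qed
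\end{proof}

We now make precise when a rule is a LexRSM in disguise. For $p,p'\in Q\cup\mathbb N$, where the union is disjoint, we say that $p$ \emph{dominates} $p'$ under $a$ if $G_a$ has an arc from $p$ to $p'$, or if both are numbers and $p\ge p'$. The domination is \emph{strict} if the arc, or the inequality, is strict.

\begin{definition}[Lexicographic translation]
A \emph{lexicographic translation} of $\Rule$ consists of a finite set $M$ with an initial element, a partial update function $\delta\colon M\times\Sigma\to M$ that is defined along every path, and a map $\eta\colon M\to(Q\cup\mathbb N)^d$. Whenever $m'=\delta(m,a)$, there must be a level $k$ such that $\eta_j(m)$ dominates $\eta_j(m')$ under $a$ for all $j\le k$, strictly for $j=k$.
\end{definition}

Given an instance, let $m_t$ be the memory after reading $A_0\dots A_{t-1}$, frozen at time $T$. Then $m_{t+1}$ is $\F_t$-measurable, so replacing each component $i$ in $\eta(m_t)$ by $\X_t[i]$ yields a LexRSM. By (F1), a rule with a translation is sound.

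A \emph{mixed loop} is a path $a_0\dots a_r$ with $a_r\rhd a_0$, together with two threads over the whole path that both lead from some component $i$ back to $i$, one with a strict arc and one without. There are no mixed loops if every $G_a$ has at most one arc entering each component, that is, if each new value is bounded by at most one old value. There are also none if every $G_a$ has at most one arc leaving each component, or if all arcs are strict.

\begin{theorem}[Completeness among rules]\label{thm:lex}
For a rule $\Rule$ with $n$ components and no mixed loop, the following are equivalent.
\begin{enumerate}
\item $\Rule$ is sound.
\item $\Rule$ has no instance for $T\equiv\infty$ in which $(A_t,\X_t)$ is a function of the current state of a finite Markov chain.
\item $\Rule$ has a lexicographic translation with $d=2n+1$ and $|M|\le|\Sigma|\,n!+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
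It remains to show that 2 implies 3. We define a parity game in which a win of one player gives a translation, and a win of the other gives a finite Markov chain violating~2.

\smallskip\noindent{\em The game.}
A \emph{choice} $h$ for a label $a$ picks an arc $h(i)\in G_a$ with source $i$, for each $i$ that has one. The game stores the last label and an ordering $\pi=(\pi_1,\dots,\pi_n)$ of $Q$. Initially there is no label and $\pi$ is fixed arbitrarily. In each round Refuter extends the path by a label $a$, and he loses if he cannot. Prover then picks a choice $h$ for $a$.

An index $k$ is \emph{lost} in this round if $h(\pi_k)$ is undefined or has the same target as some $h(\pi_j)$ with $j<k$. The new ordering lists the targets of $h(\pi_k)$ for the indices $k$ that are not lost, in increasing order of $k$, followed by the other components in a fixed order. The priority of the round is the least element of
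\[
\{2k-1: k\text{ is lost}\}\cup\{2k: h(\pi_k)\text{ is strict}\}\cup\{2n+1\}.
\]
Prover wins if the least priority occurring infinitely often is even. We claim:
\begin{quote}
$(\dagger)$ If some thread made of chosen arcs has infinitely many strict arcs, then Prover wins the play.
\end{quote}
Indeed, the index of the thread in the ordering never increases, and it decreases whenever an index at or before it is lost. So it is eventually a constant $k$. From then on all odd priorities exceed $2k$, while infinitely many priorities are at most $2k$.

\smallskip\noindent{\em Prover wins.}
Fix a positional winning strategy. Let $M$ be the set of Refuter's positions reachable under it, and let $\delta$ play one round. The least priority on every cycle of $M$ is even. For $1\le k\le n+1$, let $r_k(m)$ be the largest number of rounds of priority $2k-1$ on a walk from $m$ that uses no smaller priority. This number is finite, since otherwise some cycle would have least priority $2k-1$. For a position $m$ with ordering $\pi$, put
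\[
\eta(m)=(r_1(m),\pi_1,r_2(m),\pi_2,\dots,\pi_n,r_{n+1}(m)).
\]
Consider a round from $m$ to $m'$ of priority $p$. If $2k-1\le p$, then $r_k(m)\ge r_k(m')+[2k-1=p]$. If $2k\le p$, then no index up to $k$ is lost, so $h(\pi_k)$ leads to the $k$-th entry of the new ordering, and it is strict if $2k=p$. Thus $p$ is a level for this round, and we have a translation.

\smallskip\noindent{\em Refuter wins.}
Fix a positional winning strategy, and let $Z$ be the set of Prover's positions reachable under it. For $z\in Z$ and a choice $h$, let $z\cdot h\in Z$ be her next position. We let Refuter play against random choices, some of whose arcs are pinned in advance. A \emph{$k$-pinned arena} is a finite non-empty set $S$ with the following data for each $s\in S$:
\begin{itemize}
\item a position $z(s)\in Z$, whose label we denote by $a(s)$;
\item arcs $e_1(s),\dots,e_k(s)\in G_{a(s)}$ with distinct sources, which determine the non-empty set $H(s)$ of choices containing them;
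\item for each $h\in H(s)$, a successor $s\cdot h\in S$ such that $z(s\cdot h)=z(s)\cdot h$ and the source of each $e_l(s\cdot h)$ is the target of $e_l(s)$.
\end{itemize}
We also require the successor graph to be strongly connected.

A bottom strongly connected component of $Z$ is a $0$-pinned arena, and always $k\le n$. Take an arena with $k$ maximal. No arc $e_l(s)$ is strict, since repeating a cycle through $s$ would otherwise beat Refuter's strategy by $(\dagger)$.

Make $S$ a Markov chain by drawing $h\in H(s)$ uniformly. Consider the MDP on $S\times Q$ in which, at $(s,i)$, one may stop or take an arc $(i,c,j)\in G_{a(s)}$. Taking the arc earns $c$ and leads to $(s\cdot h,j)$ for a random $h$. If the maximal expected total reward $v$ is finite everywhere, its Bellman inequalities say that $A_t=a(s_t)$ and $\X_t[i]=v(s_t,i)$ form an instance for $T\equiv\infty$. This violates~2, as required.

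We finish by excluding the other case of (F3). In that case there are a set $C\subseteq S\times Q$ and arcs $e(s,i)$ for $(s,i)\in C$, at least one of them strict, under which $C$ is closed and strongly connected. Suppose that for some $(s,i)\in C$ the component $i$ is the source of some $e_l(s)$. Take a closed walk in $C$ from $(s,i)$ that uses the strict arc. Along it, the arcs $e$ and the arcs $e_l$ form two threads from $i$ to $i$, and only the first has a strict arc. This is a mixed loop.

So for every $(s,i)\in C$ we may add $e_{k+1}=e(s,i)$ to the pinned arcs. A bottom strongly connected component of $C$ under the remaining choices is then a $(k+1)$-pinned arena, contradicting the maximality of $k$.\qed
\end{proof}

The hypothesis on mixed loops cannot be dropped.

\begin{example}\label{ex:nonlex}
Let $\Sigma=\{0,1,\#\}$ with unrestricted control flow. There are two groups of components, $\{p_0,p_1,\ok\}$ and $\{\wait,\bet,\done\}$. With $b$ ranging over $\{0,1\}$ and $q$ over $\{\wait,\bet\}$, the arcs for a digit $c$ and for $\#$ are
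\[
\begin{array}{r@{\quad}l@{\qquad}l}
G_c: & p_c\succ\ok,\ \ p_{1-c}\succ p_b,\ \ \ok\succ\ok, & \wait\succeq q,\ \ \bet\succeq\done,\ \ \done\succeq\done,\\
G_\#: & \ok\succ p_b, & \wait\succeq q,\ \ \bet\succ q,\ \ \done\succeq q.
\end{array}
\]
The symbols $\#$ cut a path into blocks. In the first group, a selector must predict some digit of each block in order to continue. In the second, it may bet once per block that the block ends now, and it takes a strict arc if it is right.

\emph{The rule is sound.} Apply Corollary~\ref{cor:random} to the selectors that pick arcs uniformly at random. If $\#$ occurs finitely often, use the loop at $\ok$. Otherwise let $N_1,N_2,\dots$ be the numbers of digits between consecutive $\#$'s. In block $k$, the selector in the first group gets stuck with probability $2^{-N_k}$, and the one in the second group takes a strict arc with probability $2^{-N_k-1}$. If $\sum_k2^{-N_k}=\infty$, the second has infinite expectation. If the sum is finite, the first, started late enough, continues forever with positive probability.

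\emph{The rule has no translation.} A translation gives countably many deterministic selectors, each following one entry of $\eta$ from some time on and preferring strict arcs. On every infinite path, one of them takes infinitely many strict arcs: consider the least level that occurs infinitely often.

Given any deterministic selectors $\sigma_1,\sigma_2,\dots$, we build a path on which none does so. At the start of block $k$, mark the selector of least index that is at $p_0$ or $p_1$, if there is one. Play digits opposite to its predictions, and play $\#$ as soon as none of $\sigma_1,\dots,\sigma_k$ is at $\bet$. This moment comes, because each selector is at $\bet$ at most once per block. The marked selector then stops. Hence every selector in the first group eventually stops, and a selector $\sigma_k$ in the second group takes no strict arc from block $k$ on.
\end{example}

\section{Program-Specific Preliminaries}\label{sec:prog}

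A \emph{program} has a measurable state space $S$, a measurable set of terminal states, an initial distribution $\iota$, and finitely many \emph{transitions}. Each transition $\tau$ has a measurable guard and a Markov kernel $P_\tau$ on $S$. Every non-terminal state enables at least one transition, and terminal states enable none. We write $P_\tau f(s)=\int f(s')\,P_\tau(s,ds')$. This model includes the probabilistic control flow graphs of~\cite{CGNZZ21} that have no nondeterministic assignments from intervals.

A \emph{scheduler} picks an enabled transition, possibly at random, as a measurable function of the history. Let $T$ be the time at which the run reaches a terminal state. The program \emph{terminates a.s.} if $\Prob[T<\infty]=1$ under every scheduler when the run starts from $\iota$. Termination from each of countably many initial states is the special case in which $\iota$ gives each of them positive mass.

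An \emph{invariant} is a measurable set $I$ with $\iota(I)=1$ such that $P_\tau(s,I)=1$ whenever $\tau$ is enabled in $s\in I$. A \emph{LexRSM map} consists of an invariant $I$, a measurable $f\colon S\to[0,\infty)^d$, and measurable levels $\lev(s,\tau)\in\{1,\dots,d\}$ such that
\[
P_\tau f_j(s)\le f_j(s)-[j=\lev(s,\tau)]
\]
whenever $\tau$ is enabled in $s\in I$ and $j\le\lev(s,\tau)$. Along a run it gives a LexRSM, if $\F_t$ includes the transition chosen at time $t$. So it proves a.s.\ termination by (F1).

\begin{definition}[Ghost variable]
A \emph{ghost variable} has a finite set $M$ of values, an initial value, and a measurable update function $g$. Adding it to a program gives the program on $S\times M$ that moves from $(s,m)$ to $(s',g(m,s,\tau,s'))$ when the original program moves from $s$ to $s'$ by $\tau$.
\end{definition}

Guards and terminal states ignore $m$, so adding a ghost variable does not affect termination.

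\section{Completeness of LexRSMs for Probabilistic Programs}\label{sec:complete}

We now state the main theorem for programs.

\begin{theorem}[Completeness for programs]\label{thm:complete}
A program with finitely many transitions and arbitrary kernels terminates a.s.\ from its initial distribution if and only if, after adding some three-valued ghost variable, it has a two-dimensional LexRSM map.
\end{theorem}

We first construct a supermartingale whose sublevel sets can each be ranked separately.

\begin{lemma}\label{lem:potential}
If a program terminates a.s., then there are measurable functions $V\colon S\to[0,\infty]$ and $W_r\colon S\to[0,\infty)$, for integers $r\ge1$, such that $\{V<\infty\}$ is an invariant and, whenever $\tau$ is enabled in $s$,
\[
P_\tau V(s)\le V(s),\qquad\text{and}\qquad V(s)\le r\ \Rightarrow\ P_\tau W_r(s)\le W_r(s)-1 .
\]
\end{lemma}

\begin{proof}
Let $u_n=0$ on terminal states. Elsewhere let $u_0=1$ and $u_{n+1}=\max_\tau P_\tau u_n$, with the maximum taken over enabled transitions. These functions are measurable and decrease to a limit $u$. As there are finitely many transitions, $u=\max_\tau P_\tau u$ on non-terminal states. Under the scheduler that picks the first maximizing transition, $u(s_{t\wedge T})$ is a martingale. Hence $\int u\,d\iota\le\Prob[T>t]$ for all $t$, and so $\int u\,d\iota=0$.

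Choose $n_1<n_2<\cdots$ with $\int u_{n_k}\,d\iota\le2^{-k}$, and put $V=\sum_{k\ge1}u_{n_k}$. Then $\int V\,d\iota\le1$. From $P_\tau u_n\le u_{n+1}\le u_n$ we get $P_\tau V\le V$. Therefore $\{V<\infty\}$ is an invariant.

Given $r$, let $N=n_{2r}$ and $W_r=2\sum_{n<N}u_n$. If $V(s)\le r$, then $2r\,u_N(s)\le r$, so $u_N(s)\le1/2$. For $\tau$ enabled in $s$, this gives
\[
P_\tau W_r(s)\le W_r(s)-2\big(u_0(s)-u_N(s)\big)\le W_r(s)-1 ,
\]
as required.\qed
\end{proof}

The first component of the LexRSM will pay for changing from one $W_r$ to another. To make such changes rare we let the ranges of the $W_r$ overlap, and the ghost variable records which range is in use.

\begin{proof}[of Theorem~\ref{thm:complete}]
The ``if'' direction is (F1). For the converse, take $V$ and $W_r$ from Lemma~\ref{lem:potential}. For integers $k\ge0$ and reals $v\ge0$, define
\[
L_k(v)=2k+\frac{v}{4^k},\qquad \psi(v)=\min_kL_k(v).
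\]
Let $J_0=[0,4)$ and $J_k=[4^{k-1},4^{k+1})$ for $k\ge1$. We claim that
\begin{equation}\label{eq:gap}
v\notin J_k\ \Rightarrow\ \psi(v)+1\le L_k(v).
\end{equation}
If $v\ge4^{k+1}$, then $L_k(v)-L_{k+1}(v)=3v/4^{k+1}-2\ge1$. If $k\ge1$ and $v<4^{k-1}$, then $L_k(v)-L_{k-1}(v)=2-3v/4^k>1$. This proves~\eqref{eq:gap}.

\smallskip\noindent{\em The ghost variable.}
Let $M=\{0,1,\ast\}$ with initial value $\ast$, and let
\[
I=\{(s,\ast):V(s)<\infty\}\ \cup\ \{(s,k\bmod2):k\ge0,\ V(s)\in J_k\}.
\]
Each $(s,m)\in I$ has an \emph{active index} $k(s,m)$. If $m=\ast$, it is the least $k$ with $L_k(V(s))=\psi(V(s))$. Otherwise it is the index $k$ of parity $m$ with $V(s)\in J_k$. This index is unique, because distinct intervals of equal parity are disjoint.

On a step from $(s,m)\in I$ to $s'$, with active index $k$, the ghost variable becomes $k\bmod2$ if $V(s')\in J_k$, and $\ast$ otherwise. On steps from outside $I$ it becomes $\ast$. Since $\{V<\infty\}$ is an invariant, so is $I$.

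\smallskip\noindent{\em The LexRSM map.}
Put $f=0$ outside $I$. For $(s,m)\in I$ with active index $k$, put
\[
f(s,m)=\begin{cases}\big(\psi(V(s))+1,\ 0\big)&\text{if }m=\ast\quad\text{(level 1)},\\[2pt]
\big(L_k(V(s)),\ W_{4^{k+1}}(s)\big)&\text{if }m\ne\ast\quad\text{(level 2)}.\end{cases}
\]
Let $\tau$ be enabled in $s$ and let $(s',m')$ be the successor, which lies in $I$ a.s. If $m'\ne\ast$, its active index is again $k$. If $m'=\ast$, then~\eqref{eq:gap} applies to $V(s')$. In both cases
\[
f_1(s',m')\le L_k(V(s'))\qquad\text{and}\qquad f_2(s',m')\le W_{4^{k+1}}(s').
\]
As $L_k$ is affine and increasing, $P_\tau f_1(s,m)\le L_k(P_\tau V(s))\le L_k(V(s))$. If $m=\ast$, the right-hand side is $f_1(s,m)-1$, as level~1 requires. If $m\ne\ast$, it is $f_1(s,m)$. In that case also $V(s)<4^{k+1}$, so
\[
P_\tau f_2(s,m)\le P_\tau W_{4^{k+1}}(s)\le f_2(s,m)-1,
\]
as level~2 requires.\qed
\end{proof}

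\begin{example}
For Figure~\ref{fig:walk}a, the functions $V(x)=x$ and $W_r(x)=\max\{0,(r+1)^2-x^2\}$ have the properties in Lemma~\ref{lem:potential}. The construction gives the program in Figure~\ref{fig:walk}b. Its LexRSM map is $(\psi(x)+1,0)$ if $m=\ast$, and $(2k+x/4^k,\ (4^{k+1}+1)^2-x^2)$ otherwise.
\end{example}

\paragraph{Optimality.}
One component is not enough, whatever the ghost variable. It would bound the expected termination time, which is infinite for the random walk started at $1$. The number of ghost values is optimal too.

\begin{theorem}\label{thm:lower}
There is an a.s.\ terminating program with state space $\mathbb N$ and a single transition that has no LexRSM map of any dimension after adding any ghost variable with at most two values.
\end{theorem}

By masking (Section~\ref{sec:prelim}), the same holds for GLexRSM maps.

\begin{proof}
The program starts at $1$ and terminates at $0$. Let $p_n=4^{-n}$. From $n\ge1$, it
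\begin{itemize}
\item stays at $n$ with probability $1-p_n$;
\item steps to $n-1$ or to $n+1$, each with probability $p_n(1-p_n)/2$;
\item jumps with probability $p_n^2$, landing at $l\ge1$ with probability $2^{-l}$.
\end{itemize}
A run with infinitely many jumps would a.s.\ visit $1$ infinitely often, and each visit gives a fixed chance to terminate. Between jumps the run is a delayed symmetric walk, which a.s.\ cannot avoid $0$ forever. So the program terminates a.s.

Suppose that $f$ is a LexRSM map for some two-valued ghost variable. We consider only non-terminal states reachable with positive probability, all of which lie in the invariant. We say that $(n,m)$ lies \emph{over} $n$. Discard the components beyond the largest level that occurs, and take a state of that level. Its successor $y_n$ over $n$ has probability at least a constant times $2^{-n}$. So for some constant $C$,
\begin{equation}\label{eq:small}
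f_j(y_n)\le C\,2^n\qquad\text{for all $j$ and all } n\ge1 .
\end{equation}

\smallskip\noindent{\em Jumps use up one ghost value.}
For $z$ over $n$, let $\st(z)$ be its successor over $n$. Then
\begin{equation}\label{eq:stay}
f_j(z)\ge(1-p_n)f_j(\st(z))+[j=\lev(z)]\qquad\text{for } j\le\lev(z).
\end{equation}
Suppose that $\st(\st(z))=z$, and let $j$ be the smaller of the levels of $z$ and $\st(z)$. Applying~\eqref{eq:stay} twice gives $f_j(z)\ge(1-p_n)+(1-p_n)^2f_j(z)$, so $f_j(z)\ge\frac38\,4^n$. By~\eqref{eq:small}, $\st(\st(y_n))\ne y_n$ for all large $n$. There are only two states over $n$, so $\st$ maps both of them to $z_n:=\st(y_n)$.

\smallskip\noindent{\em The remaining value is not enough.}
Let $z_n^\pm$ be the successors of $z_n$ over $n\pm1$. Let $k$ be the least level that occurs among $z_n,z_n^+,z_n^-$ for infinitely many $n$. For large $n$, all three have level at least $k$. Put $\phi(n)=f_k(z_n)$. The inequality at $z_n$, rearranged and divided by $p_n$, and inequality~\eqref{eq:stay} at $z_n^\pm$ give
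\begin{align*}
\phi(n)&\ge\tfrac12(1-p_n)\big(f_k(z_n^+)+f_k(z_n^-)\big)+[\lev(z_n)=k],\\
f_k(z_n^\pm)&\ge(1-p_{n-1})\,\phi(n\pm1)+[\lev(z_n^\pm)=k].
\end{align*}
With $\varepsilon_n=2p_{n-1}$, we obtain for all large $n$
\[
\phi(n)\ge\tfrac12(1-\varepsilon_n)\big(\phi(n+1)+\phi(n-1)\big)+c_n,
\]
where $c_n\ge0$, and $c_n\ge1/4$ infinitely often. Once $\varepsilon_n\le1/3$, this implies $\phi(n+1)\le3\phi(n)$, so $\sum_n\varepsilon_n\phi(n)<\infty$. It also implies
\[
\phi(n+1)-2\phi(n)+\phi(n-1)\le3\varepsilon_n\phi(n)-2c_n .
\]
Summing over $n$ gives $\phi(n+1)-\phi(n)\to-\infty$, which contradicts $\phi\ge0$.\qed
\end{proof}

The jump of infinite support is essential in this example. The following is proved in Appendix~\ref{app:bit}.

\begin{proposition}\label{prop:bit}
If $S$ is countable and every $P_\tau(s,\cdot)$ has finite support, then Theorem~\ref{thm:complete} holds with a two-valued ghost variable.
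\end{proposition}

\begin{remark}[Unbounded nondeterminism]
Finite nondeterministic branching is needed in Theorem~\ref{thm:complete}. Rounding down shows that a non-probabilistic program with a $d$-dimensional LexRSM map has ordinal rank at most $\omega^d$, with or without ghost variables. Terminating programs with countable choice can have larger ranks~\cite{AP86}.
\end{remark}

\section{Algorithm for Deciding Soundness}\label{sec:algo}

We return to size-change rules and ask whether their soundness can be checked mechanically.

\subsection{Rules without Mixed Loops}

\begin{theorem}\label{thm:exp}
Soundness of rules without mixed loops is EXPTIME-complete. For a sound rule of this kind, a lexicographic translation can be computed in exponential time.
\end{theorem}

The algorithm solves the game from the proof of Theorem~\ref{thm:lex}, which Prover wins exactly when the rule is sound. The game has $O(|\Sigma|\,n!)$ positions, at most $(2n)^n$ choices for each label, and $2n+1$ priorities. By (F2) it is solved in exponential time, and the translation is read off Prover's strategy. The lower bound is proved in Appendix~\ref{app:hard}.

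\subsection{General Rules}

The \emph{value} of a probabilistic finite automaton is the supremum of its acceptance probabilities over all words. Whether such an automaton, with rational probabilities, accepts some word with probability above $1/2$ is recursively enumerable and undecidable. Gimbert and Oualhadj~\cite{GO10} reduce this question to having value $1$. Hence the automata of value less than $1$ are not recursively enumerable.

\begin{theorem}\label{thm:undec}
The set of sound size-change rules is not recursively enumerable.
\end{theorem}

\begin{proof}
Take an automaton with states $U$, initial state $q_0$ and alphabet $\Gamma$. Let $N$ be a common denominator of its probabilities. Write its transitions as $\theta\colon U\times\Gamma\times\mathbb Z_N\to U$, with the last argument drawn uniformly. The selector and the path will each supply one summand of this argument, so that either can make it uniform (cf.~\cite{CDGH10}).

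The rule has components $U\cup(U\times\mathbb Z_N)\cup\{z\}$. Its labels are $\mathit{fork}$, $\#$, and the pairs $(\gamma,b)\in\Gamma\times\mathbb Z_N$. The label $\mathit{fork}$ is followed by a pair, and every other label by $\mathit{fork}$ or $\#$. For all $q\in U$ and $e\in\mathbb Z_N$, the arcs are
\[
\begin{array}{r@{\quad}l}
\mathit{fork}: & q\succeq(q,e),\quad z\succ z,\\
(\gamma,b): & (q,e)\succeq\theta(q,\gamma,e+b),\quad z\succ z,\\
\#: & q\succeq q_0\ \text{ if $q$ is accepting},\quad q\succ q_0\ \text{ otherwise}.
\end{array}
\]

Suppose that the value is $1-\varepsilon<1$. On a path with finitely many $\#$'s, the loop at $z$ gives infinitely many strict arcs. On any other path, start at $q_0$ just after a $\#$ and choose each $e$ uniformly. This simulates the automaton on every block, and takes a strict arc at each later $\#$ with probability at least $\varepsilon$. By Corollary~\ref{cor:random}, the rule is sound.

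Suppose that the value is $1$. Pick words $w_k$ that are rejected with probability at most $2^{-k}$. Let $\mu$ spell $w_1\#w_2\#\cdots$, with independent uniform numbers $b$. Every selector fixes $e$ before it sees $b$, so $e+b$ is uniform given the past. A selector outside $z$ therefore follows the law of the automaton on each complete block, unless it stops. It takes at most $1+\sum_k2^{-k}$ strict arcs in expectation. A selector at $z$ stops at the next $\#$, whose time is deterministic. By Theorem~\ref{thm:criterion}, the rule is unsound.\qed
\end{proof}

Thus no effective calculus derives exactly the sound rules.

\section{Conclusion}

Two components and three ghost values make LexRSMs complete for a.s.\ termination from a given initial distribution under finite nondeterministic branching. With finite memory, LexRSMs also subsume every sound size-change rule without mixed loops. We leave open whether one finite-memory certificate can always serve uncountably many initial states at once, and how to synthesize the ghost update automatically.

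\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proof of Proposition~\ref{prop:bit}}\label{app:bit}

Restrict to the states reachable with positive probability. The function $V$ of Lemma~\ref{lem:potential} is finite there. So $u_n(s)\to0$ for each such $s$, where $u_n(s)$ bounds $\Prob[T>n]$ from $s$ under every scheduler.

We choose finite sets $B_1\subseteq B_2\subseteq\cdots$ exhausting these states. Let $C_k$ consist of $B_k$ and the successors of its states. Let $B_{k+1}$ contain all states reachable from $C_k$ within $n$ steps, where $n$ is so large that $u_n\le2^{-k}$ on $C_k$. A run from $C_k$ then leaves $B_{k+1}$ with probability at most $2^{-k}$. The \emph{shells} $C_k\setminus B_k$ are pairwise disjoint.

Let $M=\{0,1\}$. A step from $(s,m)$ is a \emph{switch} if $s$ lies in a shell whose index has parity $1-m$. Switches flip the ghost bit and have level~1. Other steps keep the bit and have level~2. Let $f_1$ be the maximal expected number of switches. Let $f_2$ be the maximal expected number of steps before the first switch or termination. Their Bellman inequalities are the LexRSM conditions, so it remains to show that both are finite.

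For $f_2(s,m)$, take $k$ of parity $1-m$ with $s\in B_k$. All counted steps start in $B_k$. Choose $n$ with $u_n\le1/2$ on $B_k$. Then $f_2(s,m)\le2n$.

For $f_1(s,m)$, take $k_0$ with $s\in B_{k_0}$, and let $k_1,k_2,\dots$ be the shell indices of the successive switches. Let $U_k$ be the number of $i\ge0$ with $k_i\le k<k_{i+1}$. These $i$ give successive passages from $C_k$ to the outside of $B_{k+1}$, so $\Prob[U_k\ge j]\le2^{-kj}$ under every scheduler. The total rise $\sum_kU_k$ of the sequence $(k_i)$ thus has expectation at most $2$. Its total fall is at most $k_0-1$ plus its total rise. Since $k_i\ne k_{i+1}$ for $i\ge1$, there are at most $k_0+2\sum_kU_k$ switches. Hence $f_1(s,m)\le k_0+4$.\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:exp}}\label{app:hard}

Acceptance by alternating polynomial-space machines whose computations all halt is EXPTIME-hard~\cite{CKS81}. Storing the tape in Boolean variables turns it into a game on a control graph of polynomial size, of the following form. An existential node has two outgoing edges, called branch $0$ and branch $1$. The other edges carry assignments $b:=v$ or tests $b=v$. They are chosen by the universal player, who must pass the tests and always has a legal move. The entry code assigns all variables, and every legal play ends at a node $\mathit{accept}$ or $\mathit{reject}$.

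The rule has a label for each edge and for each of the two final nodes. It also has a label $\mathit{fork}$ for each existential node, placed before the two branches. Control flow follows the graph, ignoring the truth of tests, and returns from the final nodes to the entry.

Each variable $b$ has components $b^0,b^1$. The assignment $b:=v$ has arcs $b^0\succeq b^v$ and $b^1\succeq b^v$. The test $b=v$ has arcs $b^v\succeq b^v$ and $b^{1-v}\succ b^{1-v}$. All other labels have $b^0\succeq b^0$ and $b^1\succeq b^1$. So, after one assignment, a thread in these components tracks the value of $b$, and it is strict exactly at failed tests of $b$.

There are four more components $x,x_0,x_1,y$, with the arcs
\[
\begin{array}{r@{\quad}l}
\mathit{fork}: & x\succ x_0,\ \ x\succ x_1,\ \ y\succ y,\\
\text{branch }v: & x_v\succ x,\ \ x_{1-v}\succ y,\ \ y\succ y,\\
\mathit{accept}: & x\succ x,\ \ y\succ x,\\
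\mathit{reject}: & y\succ x,\\
\text{other labels}: & x\succ x,\ \ y\succ y.
\end{array}
\]
Threads of the first kind never branch, and those of the second kind have only strict arcs. So there is no mixed loop.

Suppose that the existential player wins, and take an infinite path. If it has finitely many final labels, use the loop at $y$. If it has infinitely many final labels and infinitely many failed tests, use the thread of a variable whose tests fail infinitely often. Otherwise, from some point on, the path is a sequence of legal plays. Start at $x$ at the beginning of one of them, and follow the winning strategy at every fork met at $x$. This selector never meets $\mathit{reject}$ at $x$, so it continues forever. By Corollary~\ref{cor:random}, the rule is sound.

Suppose that the universal player wins. Let $\mu$ repeat independent plays in which he follows his winning strategy and the branches are fair coin flips. Let $N$ bound the number of labels in a play. No test fails, so a selector in the components of a variable takes at most $N$ strict arcs, all in the play in which it starts. Any other selector that has not stopped begins each later play at $x$. With probability at least $2^{-N}$, all branches of that play agree with its choices, and it is stuck at $\mathit{reject}$. So $\E_\mu[D_\sigma]$ is bounded over all selectors, and the rule is unsound by Theorem~\ref{thm:criterion}.\qed

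\end{document}
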